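# A SQUARE-ROOT LAW FOR THE PENALTY FLOW IN SUBANALYTIC NON-LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**1.** Let the problem

$$\min_{x\in X}F(x),\qquad X=\{x\in E_n:\ g(x)=0,\ h(x)\le 0\}\tag{1}$$

be given in the Euclidean space $E_n$. Evtushenko [1] proposed to follow a single gradient trajectory while the penalty parameter grows:

$$\dot x=-P_x(x,\tau(t)),\qquad P=F+\tau\Psi,\qquad \Psi=\sum_i (g^i)^2+\sum_i(h^i+|h^i|)^2 .\tag{2}$$

For a class of convex problems he stated that $x(t)$ approaches the solution set if $\dot\tau\ge\tau$. We assume neither convexity nor a constraint qualification, and ask which laws $\tau(t)$ force a bounded trajectory to converge to a point.

A *schedule* is a non-decreasing function $\tau:[0,\infty)\to[1,\infty)$, possibly with jumps, for which

$$\lambda=\liminf_{t\to\infty}\frac{\ln\tau(t)}{\ln t}>0.\tag{3}$$

**Definition:** A schedule is *regular* if either $\lambda=\infty$, or the lower limit (3) is a limit and for every $\kappa>0$ there is $C$ such that

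$$\ln\tau(t+\Delta)-\ln\tau(t)\le Ct^{\kappa}\sqrt{\Delta/t},\qquad 1\le\Delta\le t.\tag{4}$$

**Theorem 1:** Let $F,g,h$ be continuously differentiable and subanalytic (for example, analytic), and let the schedule be regular. Then every bounded solution of (2) converges to a point $x_*$, and $\Psi_x(x_*)=0$. If $x_*\in X$ and the Mangasarian–Fromovitz condition holds there, then $x_*$ is a Kuhn–Tucker point. If $F,h$ are convex, $g$ is affine and $X\ne\emptyset$, then $x_*$ solves (1).

**Theorem 2:** If a schedule is not regular, then for some problem (1) with semialgebraic $C^2$ data, four variables and one equality constraint, (2) has a bounded solution without a limit. If $\lambda<\infty$ and $\limsup\tau(t+1)/\tau(t)>1$, the data can be taken polynomial.

Call a schedule *universal* if all bounded solutions of (2) converge for all subanalytic $C^1$ data. By the two theorems, a schedule is universal if and only if it is regular. Checking (4) gives three cases of interest.

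**Corollary:**

- Every schedule with $\dot\tau\ge\tau$ is universal.
- Let $\tau=k^\alpha$ on the $k$-th stage, which lasts $k^\beta$ ($\alpha>0$, $\beta\ge0$). This schedule is universal if and only if $\beta\le1$.
- Let $\tau=2^k$ on the $k$-th stage, which lasts $T_k\ge1$, where $\ln T_k=O(k)$. This schedule is universal if and only if $\ln T_k=o(k)$. Otherwise convergence fails even for polynomial data.

Thus solving the intermediate problems more thoroughly can destroy convergence. We do not treat discrete iterations, or growth laws that violate (3).

The convex theory of (2) was developed in [2]. For constant $\tau$, convergence is the theorem of Łojasiewicz and Kurdyka [3], and rapidly decaying perturbations are treated in [4]. Recent work applies the Kurdyka–Łojasiewicz technique to smoothing with certain power schedules [5], and to a penalty method under a constraint qualification [6]. We know of no earlier necessary and sufficient condition. Our proof does not bound the length of the trajectory. It bounds a quadratic quantity, the area swept out at all scales, by means of Lipschitz stratifications. Lai and Song [7] used such stratifications to bound diameters of subgradient sequences.

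**2.** "Tame" will mean definable in the o-minimal structure generated by the restricted analytic functions and all real powers. It contains the bounded subanalytic sets. We use the following facts from [8].

- Choices can be made tamely.
- A tame function of one variable is piecewise $C^1$ and monotone. Near $0$ and $\infty$ it vanishes or is asymptotic to a multiple of a power.
- In a tame family, the numbers of such pieces and of connected components are bounded. Hence curves of a tame family that lie in a ball of radius $r$ have variation at most $Cr$.

The letter $C$ denotes various constants. The first lemma is a function-space analogue of the sweeping theorem of [9].

**Lemma 1:** Let $\Theta_{\tau,p}$ be a tame family of uniformly bounded, uniformly Lipschitz maps on a fixed box. Let $\mathcal F_\tau\neq\emptyset$ be the closure of $\{\Theta_{\tau,p}\}_p$ in the uniform norm. For every small $\varepsilon>0$ and all large $\tau_1$, each element of $\mathcal F_{\tau_1}$ has a *continuation* $\Theta_\tau\in\mathcal F_\tau$, $\tau\ge\tau_1$, which is 1-Lipschitz as a function of $y=\tau^{-\varepsilon}$.

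*Proof.* Put $H(\tau,\tau')=\sup_p\operatorname{dist}(\Theta_{\tau,p},\mathcal F_{\tau'})$. This function is tame and satisfies the triangle inequality.

For $\Delta>0$ choose $p(\tau)$ attaining at least half of $H(\tau,\tau+\Delta)$, and write $\theta_\tau=\Theta_{\tau,p(\tau)}$. Choose $z(\tau)$ maximizing $|\theta_{\tau+\Delta}-\theta_\tau|$, and put $\gamma(\tau)=\theta_\tau(z(\tau))$. Then

$$H(\tau,\tau+\Delta)\le2|\gamma(\tau+\Delta)-\gamma(\tau)|+C|z(\tau+\Delta)-z(\tau)|.$$

The variations of $\gamma$ and $z$ are bounded independently of $\Delta$. Hence $\int H(\tau,\tau+\Delta)\,d\tau\le C\Delta$.

By Fatou's lemma, the tame function $\lim_{\Delta\downarrow0}H(\tau,\tau+\Delta)/\Delta$ is integrable. It is therefore eventually less than $\varepsilon\tau^{-1-\varepsilon}$. So $H(\tau,\tau')\le\tau^{-\varepsilon}-\tau'^{-\varepsilon}$ for $0\le\tau'-\tau\le\Delta_0(\tau)$, where $\Delta_0$ is positive, tame and eventually continuous. The triangle inequality removes the upper restriction on $\tau'$. Now take successive nearest points along finer and finer partitions and apply the Arzelà–Ascoli theorem. ∎

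**3.** Consider a tame family of $C^1$ functions $\varphi$ on boxes $Z\subset E_N$. Dividing each by a positive number, assume $|\varphi|,|\varphi_z|\le1$. Following the device of [10], let $Y$ be the union of the graph of $\varphi$ and $Z\times\{0\}$.

We use the theorem on Lipschitz stratifications [11–13], in the form for families proved in [14]. There are tame families of closed sets $Y^0\subset\dots\subset Y^N=Y$, with $Y^j\setminus Y^{j-1}$ empty or a $j$-dimensional $C^1$ manifold, for which Mostowski's inequalities hold with uniform constants. Call a vector field *tangent* if it is tangent to these manifolds. We need the inequalities only in Parusiński's form [12]:

> If $Y^{j-1}\subset S\subset Y^j$, every tangent $L$-Lipschitz field on $S$ extends to a tangent $CL$-Lipschitz field on $Y^j$.

Here $C$ is uniform in the family. The finite set $Y^0$ contains the corners of $Z\times\{0\}$, and tangent fields vanish on it.

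Let $\Pi_q$ be the orthogonal projector on the tangent space at $q$. Taking $S=Y^{j-1}\cup\{q\}$ gives $|\Pi_q-\Pi_{q'}|\le C|q-q'|/\operatorname{dist}(q,Y^{j-1})$ on $Y^j\setminus Y^{j-1}$. Consequently, if $v$ is $L$-Lipschitz and tangent on $Y^{j-1}$, then $\Pi v$ is $CL$-Lipschitz on $Y^j$. Indeed, $v$ is the sum of a tangent field and a field vanishing on $Y^{j-1}$.

This yields a tame construction of tangent fields. Let $b\ge0$ be 1-Lipschitz and vanish on $Y^{j-1}$. Let $e$ be a unit vector with $|e-\Pi e|\le\alpha\le1$ wherever $b>0$. Start with $v=be$. For $i=j,\dots,N$ extend the coordinates of $(v-\Pi v)|_{Y^i}$ by McShane's formula, truncate them to $[-C\alpha b,C\alpha b]$, and subtract the result from $v$. We obtain a tangent $C$-Lipschitz field with

$$|v-be|\le C\alpha b,\qquad v=b\,\Pi e\ \text{ on }Y^j.\tag{5}$$

Write $\hat z=(z,\varphi(z))$, and let $V(z)$ consist of the first $N$ coordinates of $v(\hat z)$. At interior points where $\varphi\ne0$, the last coordinate of $v$ equals $V^\top\varphi_z$ at $\hat z$ and vanishes at $(z,0)$. Hence, by continuity,

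$$|V^\top\varphi_z|\le C|\varphi|\quad\text{on }Z.\tag{6}$$

Inequality (6) does not depend on the normalization of $\varphi$.

**Definition:** A *frame* of $\varphi$, with constants $C,k$, consists of $C$-Lipschitz functions $1=d_{-1}\ge d_0\ge\dots\ge d_N=0$ and $C$-Lipschitz matrices $M_0,\dots,M_N$ on $Z$ with two properties. First,

$$|M_j|\le Cd_{j-1},\qquad |M_j^\top\varphi_z|\le C|\varphi|.\tag{7}$$

Second, let $e$ be a unit vector, $d=d_{j-1}(z_0)$, and let $|z_i-z_0|\le r$, $d_j(z_i)\le\rho$ for $i=1,\dots,k$. Then

$$d\min_{1\le i<i'\le k}|e^\top(z_i-z_{i'})|\le C\big(\rho d+r^2+r|M_j(z_0)^\top e|\big).\tag{8}$$

These properties are preserved by uniform limits.

**Lemma 2:** A tame family of $C^1$ functions on boxes has a tame family of frames with common constants.

*Proof.* Put $d_j(z)=\min(1,\operatorname{dist}(\hat z,Y^j))$ and $M_0=0$. For $j\ge1$ let the columns of $M_j$ be the fields $V$ obtained from $b=\min(1,\operatorname{dist}(\cdot,Y^{j-1}))$ and the $N+1$ coordinate vectors. Then (7) follows from (5) and (6).

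For $j=0$, (8) holds as soon as $k$ exceeds the cardinality of $Y^0$. Let $j\ge1$. We may assume $\rho<r<d/6$, since otherwise (8) is trivial. Let $S$ be the part of $Y^j$ within $3r$ of $\hat z_0$, and let $\hat e=(e,0)$. By (5), on $S$ we have

$$|\Pi\hat e|\le\mu:=C(r+|M_j(z_0)^\top e|)/d.$$

A tame section of the map $q\mapsto\hat e^\top q$ on $S$ has speed at least $1/\mu$ and length at most $Cr$. So the image of this map has measure at most $C\mu r$. It has fewer than $k$ components if $k$ is large. Each $\hat z_i$ is within $\rho$ of a point of $S$, and two of these points are mapped into the same component. This gives (8). ∎

We also need fields that cross the level sets.

**Lemma 3:** Let $f(x,\tau)$ be tame and $C^1$, and let $B$ be a cube. There are $\delta>0$ and tame functions $c_1<\dots<c_l$ of large $\tau$, with differences bounded away from zero and $c_1<f<c_l$ on $B$, having the following property. For $c_1\le r\le c_l$ put $\ell=\min_i|r-c_i(\tau)|$. There is a tame family of $C$-Lipschitz fields $W=W_{\tau,r}$ on $B$ such that $w=\max|W|\le C$ and

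$$W^\top f_x\ge\ell/2-C|f-r|-\tau^{-\delta},\tag{9}$$

$$w\le C\min(\ell,1/\ell)^\delta\quad\text{if }\ \tau^{-\delta}\le\ell\le\tau^\delta.\tag{10}$$

*Proof.* Stratify as above for $\varphi(x,a)=f(x,\tau)-a/\tau$ on the box $x\in B$, $|a|\le\tau(1+\max_B|f|)$. Let $e$ be the unit vector of the $a$-axis. Let $\alpha(a)$ be the supremum of $|e-\Pi_qe|$ over the slice of $Y$ at height $a$.

Along a tame selection $q(a)$ from the slices, $|e-\Pi e|\le|e-q'(a)|$ at all but finitely many points. All coordinates of $q$ except $a$ are bounded, so $\int\alpha\,da\le C$.

As provisional centres take the numbers $a/\tau$, where $a$ is the height of a point of $Y^0$ or an end of an interval of monotonicity of $\alpha$. Let $\ell_0$ be the distance from $r$ to these centres. Apply (5) with $b=(\tau\ell_0/2-|a-\tau r|)_+$. Let $W$ be the $x$-part of the resulting field $V$ at $a=\tau r$. Then

$$w\le C\tau\ell_0\max_\pm\alpha\big(\tau(r\pm\ell_0/2)\big).$$

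By monotonicity of $\alpha$, this gives $w\le C$ and $\int (w/\ell_0)\,dr\le C$. The $a$-part of $V$ is $\tau\ell_0/2+O(1)$, so (6) gives $W^\top f_x\ge\ell_0/2-C|f-r|-C/\tau$.

Among centres whose differences tend to zero, keep only one. This changes $\ell_0$ by at most a negative power of $\tau$, and (9) follows.

Fix a centre $c$, and let $w_\infty(E)$ be the limit of $w$ at $r=c(\tau)+E$ as $\tau\to\infty$, with $w=0$ outside its range. By Fatou's lemma, $\int w_\infty(E)|E|^{-1}dE<\infty$. Hence, for some $\delta>0$, $w_\infty(E)<\min(|E|,1/|E|)^\delta$ when $|E|$ is small or large. For such $E$ the same bound holds for $w$ once $\tau$ exceeds a tame function of $E$. That function is at most a power of $\max(|E|,1/|E|)$. For the remaining $E$ use $w\le C$. Decreasing $\delta$, we obtain (10). ∎

**4.** Let $x(t)\in B$ and a monotone function $y(t)\in[0,1]$ be absolutely continuous on a segment $I$. Put $q=(x,y)$. For a segment $J\subset I$, denote by $D(J)$ the diameter of $q(J)$ and by $\nu(J)$ the variation of $y$.

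Let $N(J,r)$ be the largest number of non-overlapping subsegments of $J$ with $D=r$, and define the *area*

$$A(J)=\sum_{r\in2^{\mathbb Z}}r^2N(J,r).$$

It is finite and superadditive, and $D^2\le4A$.

If $|M(t)-M(t')|\le|q(t)-q(t')|$ on $J=[t_0,t_1]$, then

$$\Big|\int_J(M-M(t_0))^\top dx\Big|\le2A(J).\tag{11}$$

This is Young's argument [15]. Refine a partition whose pieces have $D\le r$ by cutting each piece into pieces with $D=r/2$ and a smaller remainder. The Riemann sum changes by at most $(r^2/2)N(J,r/2)$. Summing over dyadic $r$ gives (11).

**Lemma 4:** Suppose that at each time $t$ a function $\varphi^t$ on $B$ and a frame of it are given. Let the frames have common constants and be 1-Lipschitz as functions of $y$. If $|\dot x+\varphi^t_x(x)|\le C|\dot y|$, then

$$A(I)\le C\big(\omega(I)+\nu(I)^2\big),\qquad \omega(J):=\int_J|\varphi^t(x(t))|\,dt.\tag{12}$$

*Proof.* Along the curve, $d_j$ and $M_j$ are $C$-Lipschitz with respect to $q$. Fix a small $\theta>0$. Call $J$ *$j$-small* if $D(J)\le\theta\min_Jd_{j-1}$. Define $A_j$ as $A$, but counting only $j$-small segments. Then $A_j$ is superadditive, $A_{n+1}=0$ and $A\le C_\theta A_0$. Also $A(J)=A_j(J)$ if $J$ is $j$-small.

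For each dyadic $r$ take a largest non-overlapping family of $j$-small segments $J\subset I$ with $D(J)=r$. Divide these segments into three kinds.

*First kind:* $\max_Jd_j\ge\theta r$. Such a segment contains a $(j+1)$-small one of diameter $\theta'r$, where $\theta'$ is dyadic and depends only on $\theta$ and $C$. These segments contribute at most $C_\theta A_{j+1}(I)$ to $A_j(I)$.

*Second kind:* $\nu(J)\ge\theta r$. These contribute at most $\sum_{r\le D(I)}r\nu(I)/\theta\le2D(I)\nu(I)/\theta$.

*Third kind:* all others. Put $d=\min_Jd_{j-1}$, so that $d_{j-1}\le2d$ on $J$. Choose $t_0<t_1$ in $J$ with $|x(t_1)-x(t_0)|\ge r/2$, and let $e$ be the direction of this chord. Apply (8) to the frame at time $t_0$, with $z_0=x(t_0)$, $\rho=2\theta r$, and $k$ points of the arc whose projections on $e$ are equally spaced. For small $\theta$ we get $|M_j(t_0)^\top e|\ge d/C$.

On the other hand, (7) and (11) give

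$$|M_j(t_0)^\top(x(t_1)-x(t_0))|\le C\big(\omega(J)+\theta rd+A_j(J)\big).$$

For small $\theta$, therefore,

$$r^2\le C\,(r/d)\big(\omega(J)+A_j(J)\big),\tag{13}$$

with $C$ independent of $\theta$.

Group the segments of the third kind by the integer $i$ for which $2^{-i-1}<r/d\le2^{-i}$; here $2^{-i}<2\theta$. On a segment of group $i$ we have $2^ir\le d_{j-1}<2^{i+2}r$. So two segments of one group whose diameters differ by a factor of at least 4 are disjoint. Each group thus splits into two non-overlapping families, and summing (13) gives at most $C\theta(\omega(I)+A_j(I))$.

Choose $\theta$ with $C\theta\le1/2$. Then $A_j\le C(A_{j+1}+\omega+D\nu)$ on $I$. By induction $A\le C(\omega+D\nu)$, and $D\le2\sqrt A$ gives (12). ∎

**5.** We now prove Theorem 1. Let the trajectory lie in a cube $B$. Multiplying $F$ and $\Psi$ by a semialgebraic cut-off function equal to 1 near $B$, we may regard them as tame on $E_n$. Put $\sigma=1/\lambda\ge0$ and $f(x,\tau)=\tau^\sigma P(x,\tau)$. Take the centres and fields of Lemma 3 for this $f$.

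Let $\chi(E)=\int_0^E(1+|u|)^{-3/2}du$, a bounded increasing tame function. For each centre $c$ we apply Lemma 1 to the following families. The listed labels are included as constant components of the maps.

- (I) The frames of $f-c$ on $B$.
- (II) The frames of $f-c-E$ on $B$, with label $\chi(E)$.
- (III) The fields $W_{\tau,c+E}$, with label $\chi(E)$.
- (IV) The frames of $f(x_0+R\xi,\tau)-c-E_0-(E_1-E_0)a$ on the box $(\xi,a)\in[-1,1]^n\times[0,1]$, with labels $x_0\in B$, $\chi(R)$, $\chi(E_0)$, $\chi(E_1)$.
- (V) The constants $\chi(c_i-c)$.

Fix $\varepsilon<\delta/2$ suitable for all these families. Along a continuation the parameters may drift, but their labels are 1-Lipschitz functions of $y$.

**Lemma 5:** After a change of time and of the function $\tau$, the trajectory is defined on an interval $[0,T)$, $T\le\infty$. The function $y=\tau^{-\varepsilon}$ is locally Lipschitz and decreases to zero, and

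$$|\dot x+f_x|\le C|\dot y|,\qquad|\dot y|\le\tau^\sigma,\qquad\int_0^Ty^{1/9}dt<\infty.\tag{14}$$

Moreover, for every segment $J$ whose left end $t$ is close to $T$,

$$\nu(J)\le y(t)^{1/3}\sqrt{|J|}.\tag{15}$$

*Proof.* Let $\bar\tau$ solve $d\bar\tau/dt=\bar\tau^\varepsilon(\tau-\bar\tau)$, $\bar\tau(0)=\tau(0)$. It increases to infinity and $\bar\tau\le\tau$. Put $y=\bar\tau^{-\varepsilon}$, so that $|dy|=\varepsilon(\tau/\bar\tau-1)\,dt$. Define the new time by

$$ds=\bar\tau^{-\sigma}(\tau/\bar\tau)\,dt=\bar\tau^{-\sigma}(dt+|dy|/\varepsilon).$$

Then (2) reads $dx=-f_x(x,\bar\tau)\,ds+F_x|dy|/\varepsilon$. This gives the first two relations in (14). For the third, use (3) where $\bar\tau\ge\tau/2$, and use $dt\le|dy|/\varepsilon$ elsewhere.

If $\sigma=0$, then $\nu\le\Delta s$ and $\nu\le y$, which gives (15).

Let $\sigma>0$. The lag $z=\ln\tau-\ln\bar\tau$ satisfies $dz\le d\ln\tau-z\,dt$. By (4), $z\le Ct^{\kappa-1/2}$, and so $|dy/dt|\le Ct^{\kappa-1/2}$. On $[t,t+\Delta]$ with $\Delta\le t$ we also get $\nu\le Cy\,t^{\kappa-1/2}\sqrt{1+\Delta}$. Together with $\nu\le y$, these bounds give

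$$\nu^2\le Cy\,t^{2\kappa-1}\min(\Delta,t)\qquad\text{for all }\Delta.$$

Since $\bar\tau=t^{\lambda+o(1)}$, we have $\Delta s\ge t^{-1-\kappa}\min(\Delta,t)$ and $y=t^{-\lambda\varepsilon+o(1)}$. For small $\kappa$ we obtain (15). Finally, rename $s,\bar\tau$ as $t,\tau$. ∎

We use this new time until convergence is proved. Let $\ell(t)$ be the distance from $f(x(t),\tau(t))$ to the centres. Suppose that $\ell:=\ell(t_0)\ge y(t_0)^{1/9}$. Let $c$ be a nearest centre, and put $E(t)=f(x(t),\tau(t))-c(\tau(t))$.

The *step* from $t_0$ is the maximal interval $J$, starting at $t_0$, on which $|E-E(t_0)|<\theta\ell$. Here $\theta\in(0,1/2)$ is a small constant. Let $w$ be the number of Lemma 3 for the value of $f$ at $t_0$.

**Lemma 6:** For a suitable $\theta$ and all $t_0$ close to $T$:

(a) $\ell|J|\le C(w^2+\nu(J)^2)\le C$.

(b) If the step ends before $T$, it ends with $E=E(t_0)-\theta\ell$.

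*Proof.* First consider any subsegment of the step with length at most $C_1/\ell$, and let $y$ be the value at its left end. By (15), $\nu\le\sqrt{C_1}\,y^{1/3}\ell^{-1/2}$. Suppose that $|E'|\le3\ell$ at some point of the subsegment and that $\chi(E')$ is 1-Lipschitz in $y$. Since $\ell\ge y^{1/9}$, the quantity $E'$ changes by

$$O\big((1+4\ell)^{3/2}\nu\big)=O(\ell y^{1/6}).\tag{16}$$

This applies to the levels in (II)–(IV), and to the differences $c_i-c$.

(a) Take an initial part $J$ of the step with $\ell|J|\le C_1$. Continue the frame (II) and the field (III) from the level $E(t_0)$. By (16), these levels drift by $o(\ell)$, and their distance to the centres stays $(1+o(1))\ell$. Lemma 4 gives $A\le C(\theta\ell|J|+\nu^2)$. For small $\theta$, (9) gives $W^\top f_x\ge\ell/4$ along $J$. By (14) and (11),

$$\ell|J|/4\le wD+CA+C\nu(w+\nu)\le C(w^2+\nu^2+\theta\ell|J|).$$

The constants here do not depend on $C_1$ or $\theta$. Fix $\theta$ so that the last term can be absorbed, and then take $C_1$ larger than the resulting bound. By continuity, the bound holds on the whole step.

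(b) Suppose there is a sequence of steps with $t_0\to T$ that end upwards. Below, $o(1)$ refers to this sequence. Fix a small $\eta\in(0,1/2)$. In each step choose $[t_1,t_2]$ maximizing $\Lambda/\Delta^\eta$, where $\Lambda=E(t_2)-E(t_1)$ and $\Delta=t_2-t_1$. The maximum exists because $E$ is Lipschitz on the step. On this segment $E(t_1)\le E\le E(t_2)$. By (a),

$$\Lambda\ge C^{-1}\ell(\ell\Delta)^\eta.\tag{17}$$

Put $y=y(t_1)$. We claim that $\Delta\ge y^{N}$, with $N$ independent of $\eta$. If $y(t_2)\le y/2$, this follows from (15). Otherwise (14) bounds $|\dot E|$ by a fixed power of $1/y$, and it follows from (17). For small $\eta$, (17) now gives $\Lambda\ge\ell y^{1/9}\ge y^{2/9}$.

Put $R=K\sqrt{\Lambda\Delta}$, where $K$ is a large constant. By (a), $R$ is bounded. By (15), $\nu=o(R)$. By (16), levels continued from $t_1$ drift by $o(\Lambda)$. Introduce

$$s=\frac{\Lambda(t-t_1)}{R^2}\in[0,K^{-2}],\qquad\xi=\frac{x-x(t_1)}R,\qquad u=\frac{E-E(t_1)}\Lambda\in[0,1].$$

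By maximality,

$$u(s')-u(s)\le C(s'-s)^\eta\qquad(s<s').\tag{18}$$

For $a\in[0,1]$ apply Lemma 4 to the frame (II) continued from the level $E(t_1)+\Lambda a$. For every subsegment $J$ we get

$$A(J)/R^2\le C\int_J|u-a|\,ds+o(1),\tag{19}$$

with $C$ independent of $K$. In particular, $|\xi|\le1/2$ if $K$ is large.

Next continue the frame (IV) from the parameters $x(t_1),R,E(t_1),E(t_2)$. The frame moves by $o(1)$. Its parameters $x_0,R$ move by $o(R)$, and $E_0,E_1$ move by $o(\Lambda)$. Evaluate a column $(V,V_a)$ of its matrix $M_j$ at $((x-x_0)/R,a)$, using the current parameters. By (7),

$$(R/\Lambda)V^\top f_x=V_a+O(|u-a|)+o(1).$$

Hence, by (14),

$$\int_JV^\top d\xi+\int_JV_a\,ds=O\Big(\int_J|u-a|\,ds\Big)+o(1).$$

The column is $C/R$-Lipschitz with respect to $q$. Freeze it at the left end of $J$, using (11) and (19). If $\Delta\xi$ and $\Delta s$ are the increments over $J$, then

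$$|M_j(\xi,a)^\top(\Delta\xi,\Delta s)|\le C\Big(\int_J|u-a|\,ds+\Delta s\,D(J)/R\Big)+o(1).\tag{20}$$

Let $s(a)$ be the first time at which $u=a$. Along a subsequence, the frames (IV) converge uniformly. By (19) the curves $\xi$ may be assumed to converge uniformly too, and by Helly's theorem the monotone functions $s(a)$ converge pointwise. We keep the same letters for the limits, and put $z(a)=(\xi(s(a)),a)$. The limit frame satisfies (8).

Take $a<a'$, and let $\Delta$ now denote increments from $a$ to $a'$. Between the two hitting times, (18) gives $|u-a|\le C(\Delta s)^\eta$. So in the limit, (18)–(20) yield

$$\Delta a\le C(\Delta s)^\eta,\qquad|\Delta\xi|^2+|M_j(z(a))^\top(\Delta\xi,\Delta s)|\le C(\Delta s)^{1+\eta}.\tag{21}$$

For some $j$, the set $S=\{a:\ d_j(z(a))=0<d_{j-1}(z(a))\}$ has positive measure. Fix a density point $a\in S$ at which $s(\cdot)$ is differentiable. As $a'\downarrow a$, we have $0<\Delta s=O(\Delta a)$ and $|\Delta z|^2=o(\Delta a)$.

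Let $e$ be the projection of the unit vector of the $a$-axis on the kernel of $M_j(z(a))^\top$. By (21), $e^\top(\Delta\xi,\Delta s)=\Delta s+o(\Delta s)$, and so $e\ne0$. The last coordinate of $e$ is $|e|^2$. Therefore

$$e^\top\Delta z=(1-|e|^2)\Delta s+|e|^2\Delta a+o(\Delta a)=(\gamma+o(1))\Delta a,\qquad\gamma>0.$$

For small $\Delta$ choose $a_i\in S$ with $a_i=a+i\Delta+o(\Delta)$, $i=1,\dots,k$. Apply (8) to $z_0=z(a)$, $z_i=z(a_i)$, $\rho=0$ and the vector $e/|e|$. The left side is at least a positive multiple of $\Delta$, while the right side is $o(\Delta)$. This contradiction proves (b). ∎

*Proof of Theorem 1.* It is enough to find a centre $c$ with

$$\int^T|f(x(t),\tau(t))-c(\tau(t))|\,dt<\infty.\tag{22}$$

Indeed, Lemma 4 with the frames (I) then shows that the diameter of $x([t,T))$ tends to zero.

Starting from a late time, make a step whenever $\ell\ge y^{1/9}$, and otherwise wait until $\ell=y^{1/9}$. The steps cannot accumulate before $T$. If some step never ends, (22) follows from Lemma 6(a). Suppose that all steps end.

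By Lemma 6(b), a step that starts above its centre multiplies the distance to that centre by $1-\theta$. By (16), this centre remains the nearest. A step that starts below its centre multiplies the distance by $1+\theta$, and afterwards the nearest centre is the same one or the next lower one. The nearest centre does not change during waiting, and waiting cannot follow a step that ends below the nearest centre. Since there are finitely many centres, one of the following cases eventually holds for a fixed centre $c$.

*All steps start below $c$, and there is no waiting.* The initial distances $\ell_i$ grow geometrically. By Lemma 6(a), the time remaining after the start of step $i$ is at most $C/\ell_i$. Then (15) gives $y\le Cy^{1/3}\ell_i^{-1/2}$, whence $\ell_i\le y^{-2}\le\tau^\delta$. So (10) applies, and the integral (22) is at most $C\sum(\ell_i^{-2\delta}+\nu_i^2)<\infty$.

*All steps start above $c$.* During waiting, and during steps that end with $y^{1/9}\ge\ell_i/2$, we have $|f-c|\le4y^{1/9}$. This is integrable by (14). After any other step, all later steps have $\ell\le(1-\theta)\ell_i$. So these other steps have geometrically decreasing $\ell_i$, with $\ell_i\ge y^{1/9}\ge\tau^{-\delta}$. By (10) and Lemma 6(a), they contribute at most $C\sum(\ell_i^{2\delta}+\nu_i^2)<\infty$.

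Thus $x(t)\to x_*$. Return to the original time and schedule. Integrating (2), we find

$$\int_t^{t+1}(F_x+\tau\Psi_x)\,dt\to0.\tag{23}$$

Since $\tau\to\infty$, it follows that $\Psi_x(x_*)=0$.

Under the Mangasarian–Fromovitz condition at a feasible $x_*$, the ratio $|\Psi_x|/\sqrt\Psi$ is bounded above and away from zero near $x_*$. Then $d\sqrt\Psi/dt\le C-\tau\sqrt\Psi/C$, so $\int_t^{t+1}\tau\sqrt\Psi\,dt$ is bounded. The averages of $2\tau g$ and $8\tau h_+$ over $[t,t+1]$ therefore have a limit point. By (23), it is a Kuhn–Tucker multiplier.

In the convex case, $\Psi_x(x_*)=0$ gives $x_*\in X$. For any $\bar x\in X$ we have $\frac d{dt}|x-\bar x|^2\le2(F(\bar x)-F(x))$. Hence $F(x_*)\le F(\bar x)$. ∎

**6.** To prove Theorem 2 we build a problem in which bursts of the schedule drive a rotation, in the spirit of a ratchet [16].

*Bursts.* Let the schedule be irregular, so that $\sigma=1/\lambda\in(0,\infty)$. Then there are $s\in(0,\sigma)$, $t_i\to\infty$ and $\Delta_i\ge1$ such that

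$$\eta_i^2\ge\Delta_i\tau_i^{-s},\qquad\tau_i=\tau(t_i),\quad\eta_i=1-\tau_i/\tau(t_i+\Delta_i).\tag{24}$$

Suppose not. Then for each $s\in(0,\sigma)$ and large $t$ we have $\tau(t+\tau(t)^s/4)<2\tau(t)$. So $\tau$ spends time at least $A^s/4$ in $[A,4A]$ for every large $A$. Hence $\tau(t)=O(t^{1/s})$, and the limit (3) exists. The failure of (24) then gives $1-\tau(t)/\tau(t+\Delta)\le t^{\kappa/2}\sqrt{\Delta/t}$ for large $t$. Since $\ln\tau=O(\ln t)$, this implies (4), a contradiction.

Passing to a subsequence, assume $\eta_i=\tau_i^{-b+o(1)}$, where $0\le b\le s/2$. For a large odd $m$ put

$$L=\lfloor mb\rfloor+2,\qquad K=\lfloor ms\rfloor+8,\qquad k=K-L-1.$$

Then

$$L-1>mb,\quad k>m(s-b),\quad k\ge L,\quad L+2k+1>K,\quad K<m\sigma.\tag{25}$$

*The problem.* We need a function $U(\vartheta,\xi)$ of an angle and a real number with these properties.

- (U1) $U_\vartheta\le U_\xi-1/2$ for $\xi\ge0$.
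- (U2) For every $\vartheta$ there is $\xi_0\in[1,8]$ with $U_\xi(\vartheta,\xi_0)<0$.
- (U3) $\xi U_\xi\ge0$ for $|\xi|\ge\Xi$, where $\Xi$ is a constant.

Let $U_0$ be a semialgebraic $C^2$ function equal to $\xi$ for $\xi\ge0$ and constant for $\xi\le-1$. Let $G$ be smooth and compactly supported, with $G=2$ on $[1,8]$ and $|G'|\le1/4$. The function $U_0(\xi)+G(\xi)\cos(\xi+\vartheta)$ has all three properties. They persist when $G\cos\xi$ and $G\sin\xi$ are replaced by $C^1$-close, compactly supported, piecewise polynomial $C^2$ functions. Let $U$ be the resulting function.

Take variables $(x^1,x^2,v,z)$, and let $\vartheta$ be the polar angle of $(x^1,x^2)$. Put

$$g=z^{(m+1)/2},\qquad F=-(m+1)z+z_+^K\,U\big(\vartheta,(v-z)/z^L\big).$$

The last term is multiplied by a radial semialgebraic $C^2$ cut-off, equal to 1 near the unit circle and to 0 near the origin. Since $K\ge2L+3$, $F$ is of class $C^2$.

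The unit circle is invariant under (2). On it, with $\xi=(v-z)/z^L$, $|v|\le1$ and $0<z\le1$, the system becomes

$$\dot\vartheta=-z^KU_\vartheta,\qquad\dot v=-z^{K-L}U_\xi=O(z^{k+1}),\qquad\dot z=(m+1)(1-\tau z^m)+O(z^k).\tag{26}$$

Multiplying $g$ by a constant, we may assume that $\tau(0)$ is large; (24) is preserved. Start from $v=z=\tau(0)^{-1/m}$.

*The variable $z$.* Let $\zeta(t)$ be the minimum of $z$ on $[0,t]$. When a new minimum is reached, $\dot z<0$ at nearby earlier times. So (26) gives $\tau\zeta^m\ge1-C\zeta^k$. As $\tau$ does not decrease, $z$ cannot later rise above $\zeta(1+C\zeta^k)$. Thus

$$\zeta\ge\tau^{-1/m}(1-C\zeta^k),\qquad0\le z-\zeta\le C\zeta^{k+1}=o(\zeta^L).\tag{27}$$

Let $z_*=\tau(t)^{-1/m}$. After time $t$ we have $\dot z\le-(z-z_*)/z_*$ whenever $z\ge z_*(1+Cz_*^k)$. Hence

$$z(t+1)\le z_*(1+Cz_*^k).\tag{28}$$

Put $\bar\xi=(v-\zeta)/\zeta^L$. By (U3) and the monotonicity of $\zeta$, we always have $\bar\xi\ge-\Xi-1$, and $v$ stays small. The solution is therefore bounded, and (26) remains valid.

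*A burst makes $\bar\xi$ large.* Put $z_i=\tau_i^{-1/m}$. By (25), $z_i^k\le z_i^{L-1}=o(\eta_i)$. By (27) and (28),

$$\zeta(t_i)\ge z_i(1-o(\eta_i)),\qquad\zeta(t_i+\Delta_i+1)\le z_i\big(1-\eta_i/m+o(\eta_i)\big).$$

From the first time $t\ge t_i$ at which $\zeta\le z_i$, up to $t_i+\Delta_i+1$, the function $\zeta$ drops by at least $\eta_iz_i/(2m)$. During this time $v$ changes by at most

$$C\Delta_iz_i^{k+1}\le C\eta_i^2\tau_i^sz_i^{k+1}=o(\eta_iz_i),$$

by (24) and (25). Since $z_i^L=o(\eta_iz_i)$, we conclude that $\bar\xi(t_i+\Delta_i+1)\to\infty$.

*The angle has no limit.* Suppose that it has one, and take $\xi_0$ from (U2) for the limiting angle. At late times, when $\bar\xi$ is near $\xi_0$, (27) gives $\xi=\bar\xi+o(1)$. Then $\dot v>0$, and so $\bar\xi$ increases. After a late burst we therefore have $\bar\xi\ge\xi_0$, and hence $\xi\ge0$, for all time. By (U1), (26), (27) and $L+2k+1>K$,

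$$\dot\vartheta\ge z^K/2+z^L\dot v\ge z^K/4+\zeta^L\dot v.$$

The integral of $\zeta^L\dot v$ is bounded, since $\zeta$ is monotone and $v$ is bounded. On the other hand, $\int z^Kdt\ge C^{-1}\int\tau^{-K/m}dt=\infty$, because $K/m<\sigma$ makes $t\,\tau(t)^{-K/m}$ unbounded. So $\vartheta\to\infty$, a contradiction.

*Polynomial data.* If $\limsup\tau(t+1)/\tau(t)>1$, then (24) holds with $\Delta_i=1$ and $b=0$, so $L=2$. Enlarge $\Xi$ so that $G$ is supported in $(2-\Xi,\Xi-2)$. Approximate $G\cos\xi$ and $G\sin\xi$ by polynomials in $C^1[-\Xi,\Xi]$, and take $U_0=\xi+(\xi/(\Xi-1))^{2d}$. For large $d$, properties (U1)–(U3) hold.

Omit the cut-off and replace $z_+$ by $z$. Replace $(\cos\vartheta,\sin\vartheta)$ by $(x^1,x^2)\big(3-(x^1)^2-(x^2)^2\big)/2$, which keeps the unit circle invariant. Take $K=\lfloor ms\rfloor+8+8d$ and $k=K-3-4d$. Then $F$ is a polynomial. Since $|\xi|\le2z^{-2}$, relations (25) and (26) hold for large $m$, and the argument is unchanged. ∎

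## R e f e r e n c e s

1. Yu. G. Evtushenko. Algorithms for solving non-linear programming problems. Optimization Techniques (IFIP Conference, Novosibirsk, 1974), Springer, 1975.
2. H. Attouch, M.-O. Czarnecki. Asymptotic behavior of coupled dynamical systems with multiscale aspects. J. Differential Equations, 2010, 248.
3. K. Kurdyka. On gradients of functions definable in o-minimal structures. Ann. Inst. Fourier, 1998, 48.
4. S.-Z. Huang, P. Takáč. Convergence in gradient-like systems which are asymptotically autonomous and analytic. Nonlinear Anal., 2001, 46.
5. M. Tao. Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka–Łojasiewicz framework. arXiv:2609.28306.
6. J. Xu, G. Li, T. K. Pong. Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods. arXiv:2610.26263.
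7. L. Lai, M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868.
8. L. van den Dries, C. Miller. Geometric categories and o-minimal structures. Duke Math. J., 1996, 84.
9. A. Daniilidis, D. Drusvyatskiy. Sweeping by a tame process. Ann. Inst. Fourier, 2017, 67.
10. M. A. S. Ruas, G. Valette. $C^0$ and bi-Lipschitz $\mathcal K$-equivalence of mappings. Math. Z., 2011, 269.
11. T. Mostowski. Lipschitz equisingularity. Dissertationes Math., 1985, 243.
12. A. Parusiński. Lipschitz properties of semi-analytic sets. Ann. Inst. Fourier, 1988, 38; Lipschitz stratification of subanalytic sets. Ann. Sci. École Norm. Sup., 1994, 27.
13. N. Nguyen, G. Valette. Lipschitz stratifications in o-minimal structures. Ann. Sci. École Norm. Sup., 2016, 49.
14. I. Halupczok, Y. Yin. Lipschitz stratifications in power-bounded o-minimal fields. J. Eur. Math. Soc., 2018, 20.
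15. L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. Acta Math., 1936, 67.
16. P. Reimann. Brownian motors: noisy transport far from equilibrium. Phys. Rep., 2002, 361.
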